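# The Capacity Cost of Unknown Responsiveness in Information-Based Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route information can keep a network of parallel paths in free flow, but the available guarantee is tuned to the exact responsiveness of the drivers. We determine how much capacity is lost when the logit responsiveness is known only up to a factor $\rho$ and the signals are fixed Lipschitz functions of the densities. If free flow must be preserved from every free-flow state with feasible routing, the worst-case ratio of total capacity to admissible demand, over networks with $p$ paths, has order $\min\{\ln p,\ 1+\sqrt{\ln p\,\ln\rho}\}$. Constant signals attain this ratio. Our main result is that feedback cannot improve its order even if free flow is required only while a nearly empty network is being loaded. This lower bound covers all signals that depend on the density of their own path, however steep or non-monotone, with a constant that depends only on the size of the initial set. The loss disappears if signals may depend on the inflows.

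## I. Introduction

Navigation services allow an operator to influence traffic by choosing what drivers are told. The effect of a message depends on how strongly drivers react to it, and this can only be estimated. It is therefore important to know which guarantees survive an error in the estimate.

Coupled density and route-choice dynamics were analyzed in [2], [3] under a separation of timescales. Garjani, Cherukuri, Jayawardhana and Monshizadeh [1] removed this separation for parallel paths with logit routing. They identified a class of density-dependent signals that yields a unique stable free-flow equilibrium and prevents congestion at all times. Membership in this class depends on the responsiveness $\eta$. When $\eta$ is known, the class can serve any demand below the total capacity.

Uncertain behavior has been studied in equilibrium models. Tolls for users whose price sensitivity lies in a known interval are treated in [4], [5]. Persuasion of a logit receiver of unknown rationality is treated in [6], and signaling in congestion games with heterogeneous beliefs in [7]. These works do not address transient congestion. Herding caused by stale information is a known source of transient overload [8], but we are not aware of a lower bound that applies to all signals in the model of [1].

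The signals of [1] have small slopes, so one might expect stronger feedback to compensate for an error in $\eta$. Strong feedback does restore the existence of a free-flow equilibrium. We show that, in the worst case, it cannot restore free flow along the way.

*Contribution:* Let $\eta$ be known up to a factor $\rho$, let $H_p:=\sum_{j=1}^p1/j$, and define

$$\Gamma(p,\rho):=\min\Big\{H_p,\ 1+\tfrac12\sqrt{\ln p\,\ln\rho}\Big\}.$$

We prove the following for $p$ parallel paths and Lipschitz signals $u_j(x_j)$.

1. On the initial set used in [1], constant signals, chosen within the class of [1], support as much demand as any signal. They support a fraction $1/\Gamma$ of the capacity on every network, and this is optimal within a factor $7$ in the worst case.
2. If only initial densities below a fraction $\theta$ of the critical ones are considered, nondecreasing signals gain at most a factor $O(1/\theta)$ on every network. The constant depends on the slopes of the outflow functions.
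3. On an explicit network, no signal supports more than a fraction $O_\theta(1/\Gamma)$ of the capacity, even if densities and inflows both start below a fraction $\theta$ of their critical values. Here the total inflow may start below the demand and then rises to it.

Hence, to guarantee a fixed fraction of the capacity on all networks, $\eta$ must be known to relative accuracy $O(1/\ln p)$.

Several tools come from elsewhere. The sum $S(w)$ in Section III-B is Shtarkov's sum from universal coding [9]. We bound it by the Cauchy–Schwarz argument used for thermodynamic length [10]. Lemma 4 is in the spirit of the convex approximation argument of [11], where a similar square root appears. Lemma 3 adapts the truncation method for lower solutions of boundary value problems [12].

Section II formulates the problem, and Section III proves the bounds. Section IV gives examples, and Section V lists open questions.

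*Notation:* Vector inequalities hold entrywise, $\mathbf 1$ is the all-ones vector, and $\mathcal P:=\{1,\dots,p\}$ with $p\ge2$. For $c\in\mathbb R^p$ and $J\subseteq\mathcal P$, let $c(J):=\sum_{j\in J}c_j$. The softmax map $\sigma_\eta$ has entries $\sigma_{\eta,j}(v):=e^{-\eta v_j}/\sum_ie^{-\eta v_i}$.

## II. Problem Statement

### A. Density-flow model

Path $j$ has density $x_j$, outflow $f_j(x_j)$, critical density $\bar x_j>0$ and capacity $c_j:=f_j(\bar x_j)$. We write $\mathcal X_j:=[0,\bar x_j]$, and call $\mathcal X:=\prod_j\mathcal X_j$ the free-flow region. The total capacity is $C:=c(\mathcal P)$. The following assumption, which is Assumption 2 of [1], holds throughout.

**Assumption 1.** Each $f_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is Lipschitz with $f_j(0)=0$. There are $\mu>0$ and $\nu\ge1$ such that the difference quotients of $f_j$ on $\mathcal X_j$ lie in $[\mu,\nu]$.

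Our lower bounds use the *harmonic network*

$$\bar x_j=c_j=1/j,\qquad f_j(x_j)=x_j\ \text{ on }\mathcal X_j .$$

It has $C=H_p$ and $\mu=\nu=1$. The outflows in the congested regime play no role.

### B. Routing dynamics with unknown responsiveness

A *signal* is a map $u(x)=(u_1(x_1),\dots,u_p(x_p))$ with Lipschitz components $u_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The Lipschitz constants are arbitrary. For a demand $\lambda>0$ and routing ratios $r$, let $q:=\lambda r$ be the vector of inflows. The model of [1] reads

$$\dot x=-f(x)+q,\qquad \dot q=-q+\lambda\,\sigma_\eta(u(x)).\tag{1}$$

The operator knows the network and the demand. About the responsiveness, it knows only that

$$\eta\in\mathcal E:=[\eta_0,\rho\eta_0],\qquad \eta_0>0,\quad 1<\rho\le\infty,$$

where $\mathcal E=[\eta_0,\infty)$ if $\rho=\infty$.

**Definition 1.** A signal is *safe from* a set of states if, for every $\eta\in\mathcal E$, every solution of (1) starting in that set satisfies $x(t)\in\mathcal X$ for all $t\ge0$.

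We consider two initial sets. The first is the set whose invariance is proved in [1, Lemma 2]:

$$\mathcal S:=\{(x,q):\ x\in\mathcal X,\ \ 0\le q\le c,\ \ \mathbf 1^\top q=\lambda\}.$$

It contains states on the verge of congestion, which leave feedback no time to act. The second set excludes such states. For $\theta\in(0,1)$, let

$$\mathcal S_\theta:=\{(x,q):\ x\in\theta\mathcal X,\ \ 0\le q\le\theta c,\ \ \mathbf 1^\top q\le\lambda\}.$$

By (1), the deficit $\lambda-\mathbf 1^\top q$ decays as $e^{-t}$. Thus $\mathcal S_\theta$ describes a nearly empty network that is being loaded, for example because an outside road has closed and its users move over as they revise their routes.

**Problem 1.** Let $\Lambda$, respectively $\Lambda_\theta$, be the supremum of the demands $\lambda\in(0,C]$ for which some signal is safe from $\mathcal S$, respectively $\mathcal S_\theta$. Determine how large $C/\Lambda$ and $C/\Lambda_\theta$ can be on a network with $p$ paths.

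Safety does not require uniqueness, stability or credibility. Our impossibility results therefore remain valid if any of these requirements is added.

## III. Safe Demand Analysis

### A. Reduction to constant signals

We first show that feedback has no advantage on $\mathcal S$.

**Proposition 1.** Let $0<\lambda\le C$. Some signal is safe from $\mathcal S$ if and only if there is $v\in\mathbb R^p_{\ge0}$ with

$$\lambda\,\sigma_\eta(v)\le c\qquad\forall\eta\in\mathcal E.\tag{2}$$

In that case, $u\equiv v$ is safe from $\mathcal S$ and from every $\mathcal S_\theta$. In particular, $\Lambda_\theta\ge\Lambda$.

*Proof.* Suppose that (2) holds and $u\equiv v$. Then $q(t)=e^{-t}q(0)+(1-e^{-t})\lambda\sigma_\eta(v)$ remains between $0$ and $c$. Hence $\dot x_j\ge0$ at $x_j=0$ and $\dot x_j\le0$ at $x_j=\bar x_j$, so $x$ remains in $\mathcal X$.

Conversely, let $u$ be safe from $\mathcal S$ and set $v:=u(\bar x)$. Suppose that $\lambda\sigma_{\eta,j}(v)>c_j$ for some $\eta\in\mathcal E$ and some $j$. Then $c_j<\lambda\le C$, so $\mathcal S$ contains a state with $x=\bar x$ and $q_j=c_j$. Starting there, $\dot q_j(0)>0$. Safety gives $f_j(x_j)\le c_j$, so $\dot x_j\ge q_j-c_j>0$ for small $t>0$. Thus $x_j$ exceeds $\bar x_j$, a contradiction. ∎

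**Remark 1.** The class $\mathcal U$ of [1] is defined by a slope bound and a capacity condition. For a constant signal, the first is trivial and the second is $\lambda\sigma_\eta(v)\le c$. So a signal satisfying (2) belongs to $\mathcal U$ for all $\eta\in\mathcal E$. If $\lambda<\Lambda$, the inequalities can be made strict, and the equilibrium is then interior, unique and asymptotically stable by [1, Propositions 1 and 3]. The proof above also applies if each $u_j$ depends on all densities.

### B. Bounds for constant signals

The bounds in both directions rest on a standard identity for the entropy of a softmax distribution.

**Lemma 1.** Let $v\in\mathbb R^p$ and $\pi(s):=\sigma_{e^s}(v)$. Define $h:=-\sum_j\pi_j\ln\pi_j$ and $V:=\sum_j\pi_j(\ln\pi_j+h)^2$. Then

$$\pi_j'=\pi_j(\ln\pi_j+h),\qquad \int_{s_0}^{s_1}V(s)\,ds\le\ln p\quad\text{for all }s_0<s_1 .$$

*Proof.* Differentiation gives $(\ln\pi_j)'=-e^s(v_j-\sum_i\pi_iv_i)=\ln\pi_j+h$. Since $\sum_j\pi_j'=0$, we obtain $h'=-\sum_j\pi_j'(\ln\pi_j+h)=-V$. The bound follows from $0\le h\le\ln p$. ∎

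**Theorem 1.**

(i) If $\rho=\infty$, then $\Lambda=\max_k k\,c_{(k)}$, where $c_{(k)}$ is the $k$th largest capacity.

(ii) Every network satisfies $\Lambda\ge C/\Gamma(p,\rho)$.

(iii) The harmonic network satisfies $\Lambda\le\frac32+\sqrt{12\ln p/\ln\rho}$.

*Proof.* (i) As $\eta\to\infty$, $\sigma_\eta(v)$ tends to the uniform distribution on the minimizers of $v$. If there are $k$ of them, (2) gives $\lambda\le kc_{(k)}$. Conversely, (2) holds with $\lambda=kc_{(k)}$ if $v$ is zero on $k$ paths of largest capacity and sufficiently large elsewhere.

(ii) Shrinking $\mathcal E$ cannot decrease $\Lambda$. So (i) gives $c_{(k)}\le\Lambda/k$ for every $\rho$, and hence $C\le H_p\Lambda$. It remains to prove the other bound for $\rho<\infty$.

For $w$ in the probability simplex, define

$$M_j(w):=\max_{\eta\in\mathcal E}\frac{w_j^\eta}{\sum_iw_i^\eta},\qquad S(w):=\sum_jM_j(w)\ge1 .$$

These functions are continuous, and $M_j(w)=0$ exactly when $w_j=0$. We use the Knaster–Kuratowski–Mazurkiewicz lemma [13]: closed subsets $A_1,\dots,A_p$ of the simplex have a common point if, for every $I\subseteq\mathcal P$, the face supported on $I$ is covered by $\bigcup_{j\in I}A_j$.

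Take $A_j:=\{w:M_j(w)/S(w)\ge c_j/C\}$. On the face supported on $I$ we have $\sum_{j\in I}M_j/S=1\ge c(I)/C$, so the covering condition holds. At a common point $w$, the vectors $M(w)/S(w)$ and $c/C$ coincide, because both sum to one. Thus all $w_j$ are positive, and $v_j:=-\ln w_j$ satisfies (2) with $\lambda=C/S(w)$.

To bound $S(w)$, apply Lemma 1 with $s_0=\ln\eta_0$ and $s_1=s_0+\ln\rho$. We have

$$2M_j(w)\le\pi_j(s_0)+\pi_j(s_1)+\int_{s_0}^{s_1}|\pi_j'|\,ds .$$

Summing over $j$ and applying the Cauchy–Schwarz inequality twice,

$$S(w)\le1+\frac12\int_{s_0}^{s_1}\sqrt V\,ds\le1+\frac12\sqrt{\ln p\,\ln\rho}.$$

(iii) For $\rho=\infty$, part (i) gives $\Lambda=1$. Let $\rho<\infty$, and suppose that (2) holds with $\lambda>3/2$. Then $\pi_j\le1/(\lambda j)$ on $[s_0,s_1]$.

Fix $s\in[s_0,s_1]$ and $z\ge0$, and set $a:=e^{z-h}$. A path with $|\ln\pi_j+h|\le z$ has $ae^{-2z}\le\pi_j\le a$, and hence $j\le e^{2z}/(\lambda a)$. The total probability of these paths is at most

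$$\int_0^{e^{2z}/(\lambda a)}\min\Big\{a,\frac1{\lambda t}\Big\}\,dt=\frac{1+2z}{\lambda}.$$

Consequently,

$$V\ge\int_0^{(\lambda-1)/2}2z\Big(1-\frac{1+2z}\lambda\Big)dz=\frac{(\lambda-1)^3}{12\lambda}\ge\frac{(\lambda-3/2)^2}{12}.$$

Lemma 1 now gives $(\lambda-3/2)^2\ln\rho\le12\ln p$. ∎

### C. Nondecreasing signals at low density

At low initial densities, feedback has time to act. It is still limited by inertia, since an inflow that has built up cannot be withdrawn quickly.

**Lemma 2.** If a solution of (1) has $q(0)\ge0$ and $x(t)\in\mathcal X$ for all $t\ge0$, then $0\le q_j(t)\le e\nu\bar x_j$ for all $j$ and $t\ge0$.

*Proof.* Since $\dot q_j\ge-q_j$ and $\nu\ge1$, we have $q_j(t+s)\ge q_j(t)e^{-\nu s}\ge0$. Together with $\dot x_j\ge-\nu x_j+q_j$, this gives $\bar x_j\ge x_j(t+s)\ge q_j(t)\,se^{-\nu s}$. Take $s=1/\nu$. ∎

In the next result, the operator may even choose the initial routing, for instance with $\mathbf 1^\top q(0)=\lambda$.

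**Proposition 2.** Let every $u_j$ be nondecreasing. Suppose that, for each $\eta\in\mathcal E$ and $x(0)\in\theta\mathcal X$, some $q(0)\ge0$ yields a solution with $x(t)\in\mathcal X$ for all $t\ge0$. Then

$$\lambda\le\frac{17\nu^2}{\mu\theta}\,\Lambda .$$

*Proof.* Set $v:=u(\theta\bar x/2)$ and $T:=\theta/(2e\nu)<0.19$. Fix $\eta\in\mathcal E$ and $j$, and start from $x_j(0)=0$ and $x_i(0)=\theta\bar x_i$ for $i\ne j$.

On $[0,T]$, Lemma 2 gives $x_j\le\theta\bar x_j/2$, while $x_i\ge\theta\bar x_ie^{-\nu T}\ge\theta\bar x_i/2$ for $i\neq j$. Monotonicity yields $\sigma_{\eta,j}(u(x))\ge\sigma_{\eta,j}(v)$ on this interval. Therefore

$$e\nu\bar x_j\ge q_j(T)\ge(1-e^{-T})\lambda\sigma_{\eta,j}(v)\ge0.9\,T\lambda\sigma_{\eta,j}(v).$$

Since $\bar x_j\le c_j/\mu$ and $2e^2/0.9<17$, the vector $v$ satisfies (2) at the demand $\lambda\mu\theta/(17\nu^2)$. ∎

### D. Arbitrary signals at low density

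Without monotonicity, the preceding comparison fails. A signal may oscillate on arbitrarily fine scales, so a path that is unattractive at one density may draw almost all drivers at a nearby one.

We handle this by selecting the initial inflows through a fixed-point argument. It holds most paths near densities at which they are unattractive, so that they absorb little flow and the remaining paths must take the rest.

In this subsection the network is harmonic. For a given $\eta$, we write $g_j:=e^{-\eta u_j}$.

**Lemma 3.** Let $u$ be safe from $\mathcal S_\theta$. Fix $\eta\in\mathcal E$, $m\in(0,\theta/2]$, and disjoint sets $J,Q\subseteq\mathcal P$ with $J\ne\emptyset$. Define

$$Z:=\sum_{j\in J}\ \min_{[mc_j/2,\ mc_j]}g_j .$$

Suppose that for each $i\in Q$ there is $a_i\in(0,\theta c_i/2]$ with $\lambda g_i(a_i)\le Za_i$. Then

$$\lambda\le2\sum_{i\in Q}a_i+\frac{36}{m}\,c(\mathcal P\setminus Q).\tag{3}$$

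*Proof.* We may assume that $2\sum_{i\in Q}a_i\le\lambda$. Set $T:=m/12\le1/24$. For a box $I\subseteq\mathcal X$, with projection $\Pi_I$, consider the globally Lipschitz system

$$\dot x=q-x,\qquad\dot q=b-q,\qquad b:=\lambda\sigma_\eta(u(\Pi_Ix)).\tag{4}$$

Let $I^1$ have sides $[mc_j/2,mc_j]$ for $j\in J$, sides $[a_i,c_i]$ for $i\in Q$, and sides $\mathcal X_j$ otherwise. Let $I^2$ be obtained from $I^1$ by replacing the sides for $i\in Q$ with $\mathcal X_i$. Along (4), the function $y:=e^tx$ satisfies $\dot y=e^tq$ and $\ddot y=e^tb\ge0$.

*Step 1: choice of the initial state.* Consider (4) with $I=I^1$. Start the pair (density, inflow) at $(3mc_j/4,\,0)$ for $j\in J$, at $(a_i,\xi_i)$ for $i\in Q$, and at $(0,0)$ otherwise. The conditions $x_i(T)=a_i$ for $i\in Q$ are equivalent to

$$\xi_i=\frac1T\Big(a_i(e^T-1)-\int_0^T(T-t)e^tb_i(t)\,dt\Big),\qquad i\in Q .$$

The right-hand side is continuous in $\xi\in\mathbb R^Q$, and it is bounded because $0\le b_i\le\lambda$. Brouwer's theorem provides a solution $\xi$, which we fix.

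*Step 2: the paths in $Q$.* For $i\in Q$, the function $\phi:=y_i-a_ie^t$ vanishes at $0$ and $T$. Wherever $\phi<0$, the $i$th coordinate of $\Pi_{I^1}x$ equals $a_i$. The softmax denominator is at least $Z$, so at such times

$$b_i\le\lambda g_i(a_i)/Z\le a_i,\qquad\ddot\phi=e^t(b_i-a_i)\le0 .$$

A concave function cannot be negative between two zeros. Hence $\phi\ge0$ on $[0,T]$, and $\dot\phi(0)\ge0\ge\dot\phi(T)$. Since $\dot y_i$ is nondecreasing,

$$a_i\le\xi_i=\dot y_i(0)\le\dot y_i(T)\le a_ie^T\le2a_i\le\theta c_i .\tag{5}$$

In particular, $y_i$ is increasing, and $a_i\le x_i\le y_i(T)=a_ie^T\le c_i$ on $[0,T]$. The projection is thus inactive on $Q$, so this solution also solves (4) with $I=I^2$. Moreover, (5) and $2\sum_{i\in Q} a_i\le\lambda$ show that its initial state lies in $\mathcal S_\theta$.

*Step 3: return to the true dynamics.* By safety, the solution of (1) from this state keeps $x$ in $\mathcal X$. By Lemma 2 it satisfies $0\le q_j\le ec_j$, and hence $|\dot x_j|\le ec_j$. Since $eT<m/4$, its density remains in $I^2$ on $[0,T]$. It therefore solves (4) with $I=I^2$ as well. By uniqueness, the two solutions coincide on $[0,T]$.

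*Step 4: flow balance.* We use $\mathbf 1^\top b=\lambda$, then (5) on $Q$, and $q_j(T)\le ec_j$ outside $Q$:

$$\lambda(e^T-1)=\sum_j\big(\dot y_j(T)-\dot y_j(0)\big)\le(e^T-1)\sum_{i\in Q}a_i+e^{T+1}c(\mathcal P\setminus Q).$$

Dividing by $e^T-1\ge m/12$ and using $e^{T+1}<3$ gives (3). ∎

To apply Lemma 3, we need a value of $\eta$ at which only a small amount of capacity is attractive. For $v\in\mathbb R^p$, define

$$L_j:=\ln\big(e^{-\eta v_j}/c_j\big)=\ln j-\eta v_j .$$

We call $\eta>0$ *$(N,D)$-crowded for $v$* if there is $z\in\mathbb R$ such that

$$c(\{j:L_j>z\})\le N\qquad\text{and}\qquad c(\{j:L_j\ge z-D\})\ge3N .$$

**Lemma 4.** Let $v\in\mathbb R^p$, $D\ge1$ and $N\ge16D$. The set of values $\ln\eta$ for which $\eta$ is $(N,D)$-crowded for $v$ can be covered by intervals of total length at most $192\,D\ln p/N^2$.

*Proof.* We may assume that $C\ge3N$, since otherwise no value is crowded. Define

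$$\Psi(\beta):=\max\Big\{\sum_jn_j(\beta\ln j-v_j):\ 0\le n\le c,\ \mathbf 1^\top n=2N\Big\}.$$

This function is convex, with slopes in $[0,2N\ln p]$. We show that each crowded value uses up a definite part of this range.

Let $\eta=1/\beta$ be crowded, with threshold $z$. Set

$$A:=\{j:L_j>z\},\qquad B:=\{j:z-D\le L_j\le z\},\qquad M:=2N-c(A).$$

Then $M\ge N$ and $c(B)\ge M+N$. Partition $[0,c(B))$ into consecutive half-open segments of lengths $c_j$, $j\in B$, in increasing order of $j$. Let $j(t)$ be the path whose segment contains $t$.

Define feasible vectors $n^-$ and $n^+$ as follows. Both equal $c$ on $A$ and vanish outside $A\cup B$. For $j\in B$, the entry $n_j^-$ is the length of the part of segment $j$ in $[0,M)$, and $n_j^+$ is the length of its part in $[N,N+M)$. For $t\in[0,M)$,

$$N\le\sum_{i=j(t)}^{j(t+N)}\frac1i\le1+\ln j(t+N)-\ln j(t).$$

Integrating over $t$ yields

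$$\sum_j(n_j^+-n_j^-)\ln j\ge M(N-1).\tag{6}$$

Every feasible $n$ satisfies $\sum_jn_j(L_j-z)\le\sum_{j\in A}c_j(L_j-z)$, and $n^\pm$ fall short of this bound by at most $MD$. Since $\beta\ln j-v_j=\beta L_j$, both vectors attain $\Psi(\beta)$ to within $\beta MD$.

Set $\delta:=8D/N\le1/2$. Using $n^\pm$ at $(1\pm\delta)\beta$ together with (6), we obtain

$$\Psi((1+\delta)\beta)+\Psi((1-\delta)\beta)-2\Psi(\beta)\ge\beta M\big(\delta(N-1)-2D\big)\ge\tfrac12\beta\delta N^2 .$$

So the slope of $\Psi$ rises by at least $N^2/2$ within $((1-\delta)\beta,(1+\delta)\beta)$.

Two such intervals are disjoint if the corresponding values of $\ln\beta$ differ by at least $3\delta$. A $3\delta$-separated set of crowded values of $\ln\eta$ therefore has at most $4\ln p/N$ elements. Intervals of length $6\delta$ centered at the points of a maximal such set cover all crowded values. Their total length is at most $24\delta\ln p/N=192\,D\ln p/N^2$. ∎

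We can now prove the main result.

**Theorem 2.** Let $\theta\in(0,1)$, and set $d_\theta:=16+4\ln(1/\theta)$ and $K_\theta:=6400\,d_\theta/\theta$. On the harmonic network,

$$\Lambda_\theta\le K_\theta\Big(1+\sqrt{\ln p/\ln\rho}\Big).$$

*Proof.* It suffices to treat $\rho<\infty$, since $\Lambda_\theta$ is nonincreasing in $\rho$. Suppose that $u$ is safe from $\mathcal S_\theta$ at a demand $\lambda$ above the stated bound. For $l=0,1,2,\dots$, define

$$m_l:=\theta2^{-l-1},\qquad F_l:=\frac{m_l\lambda}{200},\qquad N_l:=(l+1)^2F_0,\qquad D_l:=(l+1)d_\theta .$$

Our assumption on $\lambda$ reads

$$F_0>16\,d_\theta\Big(1+\sqrt{\ln p/\ln\rho}\Big).\tag{7}$$

*Step 1: choice of the responsiveness.* Let $v^l_j$ be the maximum of $u_j$ on $[m_lc_j/2,\ m_lc_j]$. By (7), we have $N_l\ge16D_l$ and

$$\sum_{l\ge0}\frac{192\,D_l\ln p}{N_l^2}=\frac{192\,d_\theta\ln p}{F_0^2}\sum_{l\ge0}\frac1{(l+1)^3}<\ln\rho .$$

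By Lemma 4, there is $\eta\in\mathcal E$ that is not $(N_l,D_l)$-crowded for $v^l$ for any $l$. Fix this $\eta$, and set $G^l_j:=e^{-\eta v^l_j}$.

*Step 2: a tail bound.* Define

$$Z_l:=\max\Big\{\sum_{j\in J}G^l_j:\ J\subseteq\mathcal P,\ c(J)\le F_l\Big\}.$$

Then $Z_0>0$, and $Z_l=0$ for all large $l$. We claim that

$$c\big(\{j:G^l_j/c_j>Z_l/F\}\big)\le F+l\qquad\text{whenever }0<F\le F_l/2 .\tag{8}$$

Since $F_l/2\ge2^{-l}$, the paths with $c_j>F_l/2$ have $j<2^l$, so their total capacity is at most $l$. Suppose that the other members of the set in (8) had total capacity above $F$. Adding them one at a time would give a set $J$ with $F\le c(J)\le F_l$. Then $\sum_{j\in J}G_j^l>Z_l$, which is impossible. This proves (8).

*Step 3: choice of the density level.* Set $\omega_0:=1$ and $\omega_l:=400/(m_0m_l)$ for $l\ge1$, so that $1\le\omega_l\le400/m_l^2$. Let $k$ maximize $Z_l/\omega_l$ over $l$. Then

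$$Z_k\ge\omega_kZ_0>0,\qquad Z_k\ge Z_l/\omega_l\quad\text{for all }l .\tag{9}$$

Let $J$ attain $Z_k$. The paths that are too attractive to be held at level $l$ form the set

$$B_l:=\Big\{j:\ \frac{G^l_j}{c_j}>\frac{m_lZ_k}{2\lambda}\Big\}.$$

We show that

$$c(B_l)\le3N_l\quad\text{for all }l,\qquad\text{and}\qquad c(B_0)\le3F_k .\tag{10}$$

If $Z_l=0$, every path has $c_j>F_l$, so $c(B_l)\le C\le l\le N_l$. Otherwise, let $L_j=\ln(G^l_j/c_j)$ and $z:=\ln(2Z_l/F_l)$. By (8), the paths with $L_j>z$ have capacity at most $F_l/2+l\le N_l$. For $j\in B_l$, (9) gives

$$e^{L_j-z}>\frac{m_lF_l}{4\lambda\omega_l}=\frac{m_l^2}{800\,\omega_l}\ge\frac{m_l^4}{320000}\ge e^{-D_l},$$

where the last step uses $\ln320000+4\ln2<16$. Since $\eta$ is not crowded, it follows that $c(B_l)<3N_l$.

This proves the first part of (10), and also the second part if $k=0$. If $k\ge1$, then (9) gives $m_0Z_k/(2\lambda)\ge Z_0/F_k$. Applying (8) with $l=0$ and $F=F_k$ yields $c(B_0)\le F_k$.

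*Step 4: application of Lemma 3.* Set $Q:=\mathcal P\setminus(J\cup B_0)$, so that $c(\mathcal P\setminus Q)\le4F_k$.

Let $i\in Q$. As $G^l_i\ge\min_{\mathcal X_i}g_i>0$ and $m_l\to0$, there is a first index $l\ge1$ with $i\in B_l$. Let $a_i$ maximize $u_i$ on $[m_{l-1}c_i/2,\ m_{l-1}c_i]$. Then $a_i\in(0,\theta c_i/2]$. Since $i\notin B_{l-1}$,

$$\lambda g_i(a_i)=\lambda G_i^{l-1}\le Z_km_{l-1}c_i/2\le Z_ka_i .$$

Hence Lemma 3 applies with $m=m_k$ and $Z=Z_k$. By (10) and the identity $\sum_{l\ge1}2^{1-l}(l+1)^2=22$,

$$2\sum_{i\in Q}a_i\le6\sum_{l\ge1}m_{l-1}N_l=132\,m_0F_0\le\frac{33}{200}\lambda .$$

Inequality (3) now gives

$$\lambda\le\frac{33}{200}\lambda+\frac{144F_k}{m_k}=\frac{177}{200}\lambda,$$

a contradiction. ∎

Theorems 1 and 2 together answer Problem 1 up to factors that do not depend on $p$ or $\rho$.

**Corollary 1.** For all $p\ge2$, $\rho\in(1,\infty]$ and $\theta\in(0,1)$,

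$$\frac{\Gamma(p,\rho)}7\le\sup\frac C\Lambda\le\Gamma(p,\rho),\qquad\frac{\Gamma(p,\rho)}{2K_\theta}\le\sup\frac C{\Lambda_\theta}\le\Gamma(p,\rho),$$

where the suprema range over networks with $p$ paths that satisfy Assumption 1.

*Proof.* The upper bounds follow from Theorem 1(ii) and $\Lambda_\theta\ge\Lambda$.

For the lower bounds, consider the harmonic network. Suppose that $\lambda\le C$ and $\lambda\le K(1+\sqrt{\ln p/\ln\rho})$ with $K\ge1$. If $\rho\ge p$, then $\lambda\le2K$, so $\Gamma\lambda\le2KH_p=2KC$. If $\rho<p$, then $\lambda\le2K\sqrt{\ln p/\ln\rho}$, so $\Gamma\lambda\le\lambda+K\ln p\le2KC$. Apply this to $\Lambda$ with $K=\sqrt{12}<7/2$, and to $\Lambda_\theta$ with $K=K_\theta$. ∎

**Remark 2.** The constant $K_\theta$ is large and has not been optimized. Theorem 2 therefore identifies the growth rate of the loss, but gives no numerical information on small networks.

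## IV. Illustrative Examples

### A. Information design with inflow measurements

The loss comes from observing densities alone. Let $\lambda<C$, and suppose that the operator can announce $u_j=\kappa q_j/c_j$. Choose $\kappa>0$ so large that

$$\lambda\,e^{-\eta_0\kappa(1-\lambda/C)}<\min_jc_j .$$

Consider the set $\mathcal Q:=\{q:0\le q\le c,\ \mathbf 1^\top q\le\lambda\}$. At any $q\in\mathcal Q$, some path $i$ has $q_i/c_i\le\lambda/C$. So if $q_j=c_j$, then $\lambda\sigma_{\eta,j}(u)<c_j$ and $\dot q_j<0$ for every $\eta\ge\eta_0$. The other constraints defining $\mathcal Q$ are preserved under any signal. Thus $\mathcal X\times\mathcal Q$, which contains $\mathcal S$ and $\mathcal S_\theta$, is positively invariant. Every demand below $C$ is served safely, even for $\rho=\infty$.

Being compact, convex and positively invariant, $\mathcal Q$ contains a rest point $q^*$ of the inflow dynamics, and $q^*_j<c_j$ for all $j$. Let $x^*\in\mathcal X$ satisfy $f(x^*)=q^*$. Then $(x^*,q^*)$ is also an equilibrium of (1) under the density-dependent signal $u_j=\kappa f_j(x_j)/c_j$. One density-dependent signal therefore provides a free-flow equilibrium for every $\eta\ge\eta_0$. The obstruction in Theorem 2 does not come from a lack of equilibria.

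### B. Numerical values

The five-path network of [1] has $c=(0.3,\,0.3,\,0.525,\,0.5,\,0.8)$ and $C=2.425$. The affine signal reported there is designed for $\lambda=1$ and $\eta=20$. With the printed coefficients, the differences $u_j-u_5$ for $j=1,\dots,4$ are at least $0.84$, $0.1015$, $0.05$ and $0.06$ on $\mathcal X$. For $\eta\ge40$, it follows that

$$\sigma_{\eta,5}(u(x))\ge\big(1+e^{-33.6}+e^{-4.06}+e^{-2}+e^{-2.4}\big)^{-1}>0.803>c_5\qquad\text{on }\mathcal X .$$

So if drivers are twice as responsive as assumed, every solution leaves the free-flow region.

On the same network, Theorem 1 gives $\Lambda\ge2.02$ for $\rho=1.1$ and $\Lambda\ge1.58$ for $\rho=2$. For $\rho=\infty$ it gives exactly $\Lambda=1.5$, about $62\%$ of the capacity. For the harmonic network with five paths, the corresponding fraction is $60/137$, about $44\%$.

## V. Conclusion

On $p$ parallel paths, knowing the logit responsiveness only up to a factor $\rho$ reduces the safe demand by a worst-case factor of order $\min\{\ln p,\,1+\sqrt{\ln p\,\ln\rho}\}$. Constant signals in the class of [1] attain this order. On the invariant set of [1], no density-dependent signal supports more demand than they do. During the loading of a nearly empty network, no signal based on the density of its own path improves the worst-case order.

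Three questions remain open. First, Theorem 2 uses initial states whose total inflow is below the demand. For low initial densities with $\mathbf 1^\top q(0)=\lambda$, Proposition 2 settles nondecreasing signals, but non-monotone signals are not covered. Second, signals that depend on all densities are covered on $\mathcal S$ but not on $\mathcal S_\theta$. Third, when $1/\ln p\ll\ln\rho\ll\ln p$, Theorem 1 places the coefficient of $\sqrt{\ln p\,\ln\rho}$ in $\sup C/\Lambda$ between $1/\sqrt{12}$ and $1/2$, and we have not determined its exact value.
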